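# Optimal simplicial descriptions of the Tchebychev weight space decomposition

Claude

*Autonomous unpublished manuscript*

The weighted Tchebychev weight space decomposition assigns to each nondominated image of a multiobjective discrete optimization problem the weights for which it is optimal. These weight set components are nonconvex, and they can overlap when images share an objective value. Perini et al. (2022) describe them as unions of simplices built from maximal local nadir points and complete contributing sets. For $n$ nondominated images and $p$ objectives, that description can contain $\Omega(n^{p-1})$ simplices. We determine the optimal worst-case size of such a description for every fixed $p\ge3$, allowing arbitrary ties and overlapping simplices. It is $\Theta(n^{\lfloor p/2\rfloor})$ if $p=3$ or $p$ is even, and $\Theta(n^{\lfloor p/2\rfloor}\alpha(n))$ if $p\ge5$ is odd, where $\alpha$ is the inverse Ackermann function. The lower bounds hold even for arbitrary convex pieces. Given the nondominated set, a description within this bound and the exact volumes of all components are computed with $n^{\lfloor p/2\rfloor}\log^{O(1)}n$ arithmetic operations, and with $O(n\log n)$ operations for three objectives.

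*Key words:* multiobjective optimization, Tchebychev scalarization, weight space decomposition, inverse Ackermann function

## 1. Introduction

A multiobjective discrete optimization problem (MODO) usually has many nondominated (ND) images. A *weight space decomposition (WSD)* helps a decision maker compare them by showing which preferences lead to which image. Under the weighted Tchebychev utility function, every ND image receives a nonempty weight set component. To draw or process these nonconvex sets, one has to assemble them from simple pieces.

Perini et al. (2022) give such a construction. Their Theorem 4 shows how to maintain the complete contributing set of every maximal local nadir point (LNP). Their coverage theorem (Theorem 5, with Lemma 1) shows that simplices formed from these sets make up the components. For three objectives they also compute areas. They do not bound the size of the description, and ties can make it large. With $n$ ND images and $p\ge3$ objectives there can be $\Omega(n^{p-1})$ distinct simplices (Example 1). For odd $p$, the contributing sets alone can have $\Omega(n^{(p+1)/2})$ entries (Example 2).

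We ask how many pieces are needed if a piece shared by several components is counted once. For fixed $p\ge3$ and arbitrary ties, our contributions are as follows.

1. We strengthen the coverage theorem. Every component is a union of members of a single family of $O(b_p(n))$ simplices, where
$$
b_p(n)=\begin{cases} n^{\lfloor p/2\rfloor} & \text{if } p=3 \text{ or } p \text{ is even},\\ n^{\lfloor p/2\rfloor}\,\alpha(n) & \text{if } p\ge5 \text{ is odd}.\end{cases}
$$
The simplices used for one component may overlap when $p\ge4$. For $p=3$ they can be chosen with disjoint interiors.

2. We prove that $\Omega(b_p(n))$ pieces are necessary in the worst case, even if arbitrary convex sets are allowed.

3. Given the ND set, we compute the family and the exact volume of every component with $n^{\lfloor p/2\rfloor}\log^{O(1)}n$ operations, without forming contributing sets. For $p=3$, where those sets can have quadratic total size, $O(n\log n)$ operations suffice.

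Section 1.1 reviews earlier work, and Section 2 reduces the problem to one about boxes. The family is constructed in Section 3, and volumes are computed in Section 4. Section 5 proves the lower bounds, with one combinatorial lemma deferred to the Appendix. Section 6 concludes.

### 1.1. Related Work

*Weight space approaches.* Helfrich et al. (2023) analyze the geometry of the Tchebychev WSD, including the star-shapedness and polyhedral structure of its components. Karakaya and Köksalan (2021) compute optimal weight sets for up to four objectives. Perini et al. (2022) is the closest work, since it treats overlapping components algorithmically. Emmerich (2026) passes from Tchebychev weights to boxes by reciprocal coordinates. He evaluates the integral $R_2$ indicator in $O(n\log n)$ time for $p\le3$ and $O(n^{\lceil p/2\rceil})$ time for $p\ge4$. That indicator is a single integral over all weights, so overlaps play no role in it. Our Lemma 1 is a form of the correspondence used in these works. To our knowledge, tight bounds for describing all overlapping components have not been given before.

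*Criterion space approaches.* Maximal LNPs correspond to the local upper bounds of Klamroth et al. (2015). Their number is bounded by Kaplan et al. (2008), building on Boissonnat et al. (1998). The signed expansion in Section 4 is the inclusion–exclusion formula of the Scarf complex (Bayer et al. 1998).

*Range sums.* The factor $\alpha(n)$ enters our upper bound through the interval structures of Yao (1982) and Alon and Schieber (1987). Chazelle and Rosenberg (1991) prove a matching offline bound for semigroup computations. Their theorem does not apply directly here, because a component may combine any number of pieces at no cost. We prove the required statement by a double induction modeled on theirs and on that of Hart and Sharir (1986).

## 2. Preliminaries

For vectors, $x\leqq x'$ means $x_j\le x'_j$ for all $j$, and $x<x'$ means $x_j<x'_j$ for all $j$. We write $x\vee x'$ for the componentwise maximum and $[n]=\{1,\dots,n\}$. A *box* is a set $[\ell,v]=\{x:\ell\leqq x\leqq v\}$. Boxes and simplices may be lower-dimensional.

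**Assumption 1.** *The number $p\ge3$ of minimized objectives is fixed. The image set $Y\subset\mathbb R^p_{>}$ is finite, the reference point is the origin, and the ND set $Y_N$ is given, with $n=|Y_N|$.*

Hidden constants depend only on $p$, and $\tilde O$ also hides powers of $\log n$. Running times count comparisons and arithmetic operations. Ackermann's function is given by $A(0,x)=x+1$, $A(t,0)=A(t-1,1)$ and $A(t,x)=A(t-1,A(t,x-1))$. Its inverse is $\alpha(n)=\min\{t\ge1:A(t,t)\ge n\}$.

The weight set is $\Lambda=\{\lambda\geqq0:\sum_j\lambda_j=1\}$. The *value* of $y$ at $\lambda$ is $\|y\|^\lambda_\infty=\max_j\lambda_jy_j$, and the *weight set component* of $y\in Y_N$ is
$$
\Lambda(y)=\{\lambda\in\Lambda:\|y\|_\infty^\lambda\le\|z\|_\infty^\lambda\text{ for all }z\in Y_N\}.
$$

**Definition 1.** A family of subsets of $\Lambda$ *generates* the WSD if every $\Lambda(y)$, $y\in Y_N$, is the union of the members that it contains.

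The definition requires exact equality, so lower-dimensional parts of components must also be reproduced.

### 2.1. Weight Set Components and Boxes

Let $\mathcal D$ be the set of all $x\in(0,\infty]^p$ such that no $z\in Y_N$ satisfies $z<x$. Each $x\in\mathcal D$ has a finite coordinate, so its *kernel weight*
$$
\lambda(x)=\frac{(1/x_1,\dots,1/x_p)}{1/x_1+\dots+1/x_p}
$$
is defined. Infinite coordinates give the boundary of $\Lambda$. For $y\in Y_N$, put
$$
F_i(y)=\{x\in\mathcal D:x\geqq y,\ x_i=y_i\}.
$$

**Lemma 1.** *For $y\in Y_N$,*
$$
\Lambda(y)=\lambda(\{x\in\mathcal D:x\geqq y\})=\bigcup_{i=1}^p\lambda(F_i(y)).
$$
*The map $\lambda$ sends a box in a hyperplane $x_i=c<\infty$ to a union of at most $(p-1)!$ simplices with disjoint interiors.*

*Proof.* Given $\mu\in\Lambda(y)$, put $t=\|y\|^\mu_\infty$ and $x_j=t/\mu_j$. Then $\lambda(x)=\mu$ and $x\geqq y$. An image $z<x$ would have value less than $t$, so $x\in\mathcal D$.

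Conversely, let $x\in\mathcal D$ with $x\geqq y$, and write $\lambda_j(x)=t/x_j$. The value of $y$ is at most $t$. Every $z\in Y_N$ has a coordinate $z_j\ge x_j$, so its value is at least $t$. This proves the first equality. The second holds because $y<x$ is excluded.

In reciprocal coordinates, a box in $x_i=c$ is a bounded box of dimension at most $p-1$, in a hyperplane that misses the origin. Central projection to $\Lambda$ preserves its standard triangulation. □

### 2.2. Two Known Tools

Let $Z\subseteq[n]^e$ be a set in which no two points agree in any coordinate, and define
$$
D(Z)=\{x\in[1,n+1]^e:\text{no }z\in Z\text{ satisfies }z<x\}.
$$
This set is compact and closed downward. A point $u\in D(Z)$ is maximal exactly when, for each $j$ with $u_j<n+1$, some $z\in Z$ has $z_j=u_j$ and is strictly smaller than $u$ in all other coordinates. This $z$ is unique, and it is called a *defining point* of $u$. A *section* of $D(Z)$ is obtained by fixing some coordinates. In the remaining coordinates it is again a set of the form $D(Z')$.

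**Fact 1 (Kaplan et al. 2008).** *For fixed $e\ge1$, the set $D(Z)$ has $O(n^{\lfloor e/2\rfloor})$ maximal points. For $e\ge2$ they can be listed in $\tilde O(n^{\lfloor e/2\rfloor})$ time.*

A *range* is a pair $(a,b)$ of integers with $1\le a<b\le s$. Call a set of ranges *closed* if, for each member $(a,b)$ with $b>a+1$, it also contains $(a,\tau)$ and $(\tau,b)$ for some $a<\tau<b$.

**Fact 2 (Yao 1982, Alon and Schieber 1987).** *Any $t$ ranges are contained in a closed set of $O((s+t)\alpha(s))$ ranges, which can be found in $\tilde O(s+t)$ time.*

In its usual form, this result computes any product of consecutive terms of a semigroup sequence with $O(\alpha(s))$ multiplications after $O(s)$ preprocessing. Fact 2 is the case of the free semigroup on the ranges $(a,a+1)$.

### 2.3. Ties

Fix an objective $i$ and put $d=p-1$. For each $j\ne i$, rank the images by increasing $y_j$. Among images with equal $y_j$, those with *larger* $y_i$ come first, and remaining ties are broken arbitrarily. This gives rank vectors $\rho(y)\in[n]^d$. Choose continuous nondecreasing maps $\varphi_j:[1,n+1]\to(0,\infty]$ with $\varphi_j(\rho_j(y))=y_j$ and $\varphi_j(n+1)=\infty$.

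A *level* is a value $c$ taken by objective $i$ on $Y_N$. Define
$$
P_c=\{\rho(y):y_i=c\},\qquad Z_c=\{\rho(y):y_i<c\},\qquad D_c=D(Z_c),
$$
and $D_c^q=\{x\in D_c:x\geqq q\}$ for $q\in P_c$. Let $U_c$ consist of the maximal points of $D_c$ that lie in some $D_c^q$. Finally, let $\varphi^c(x)$ be the point with $i$th coordinate $c$ and other coordinates $\varphi_j(x_j)$.

**Lemma 2.** *(a) The map $\varphi^c$ sends boxes to boxes and $D_c$ into $\mathcal D$. If $y_i=c$, it sends $D_c^{\rho(y)}$ onto $F_i(y)$.*

*(b) We have $\sum_c|U_c|=O(n^{\lfloor p/2\rfloor})$, and all sets $U_c$ can be listed in $\tilde O(n^{\lfloor p/2\rfloor})$ time.*

*Proof.* (a) Boxes go to boxes by continuity and monotonicity. If $z<\varphi^c(x)$, then $z_i<c$ and $\rho(z)<x$. Hence $\varphi^c(D_c)\subseteq\mathcal D$ and $\varphi^c(D_c^{\rho(y)})\subseteq F_i(y)$.

Given $x'\in F_i(y)$, let $x_j$ be the least number with $x_j\ge\rho_j(y)$ and $\varphi_j(x_j)=x'_j$. Suppose $z_i<c$ and $\rho_j(z)<x_j$. If $\rho_j(z)<\rho_j(y)$, the tie rule gives $z_j<y_j\le x'_j$. Otherwise $z_j<x'_j$ by minimality of $x_j$. Thus $\rho(z)<x$ would imply $z<x'$, so $x\in D_c^{\rho(y)}$.

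(b) Rank objective $i$ too, breaking ties arbitrarily, and let $Z^*\subseteq[n]^p$ be the set of full rank vectors. Let $u\in U_c$. Each coordinate of $u$ is $n+1$ or comes from $Z_c$. So for $q\in P_c$, the relation $q\leqq u$ implies $q<u$.

Among the images with $y_i=c$ and $\rho(y)<u$, take the one of least $i$th rank, and adjoin this rank to $u$. The result is a maximal point of $D(Z^*)$, and it determines $c$ and $u$. The points obtained are exactly the maximal points that have a defining point in coordinate $i$ and whose other defining points have lower level. Now apply Fact 1. □

### 2.4. Size of the Earlier Description

For a maximal point $u$ of $\mathcal D$, the complete contributing sets are $C^j(u)=\{y\in Y_N:y\leqq u,\ y_j=u_j\}$. Perini et al. (2022) choose one image from each $C^j(u)$, order the chosen images, and take the simplex spanned by the kernel weights of their successive componentwise maxima.

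**Example 1.** Let $M=pm+1$. For $j\in[p-1]$ and $s\in[m]$, let $y^{j,s}$ have coordinate $j$ equal to $M$, coordinate $p$ equal to $jm+s$, and all other coordinates equal to $m+1-s$. Add the image $(1,\dots,1,M)$. These images are mutually nondominated, and $u=(M,\dots,M)$ is a maximal LNP.

Choose $s_1,\dots,s_{p-1}$ and put $x^j=y^{1,s_1}\vee\dots\vee y^{j,s_j}$. Exactly the first $j$ coordinates of $x^j$ equal $M$, so $\lambda(x^1),\dots,\lambda(x^{p-1}),\lambda(u)$ are affinely independent. Since $x^j_p=jm+s_j$, their simplex determines every $s_j$. This gives $m^{p-1}=\Omega(n^{p-1})$ distinct simplices. □

## 3. A Small Generating Family

**Theorem 1.** *Under Assumption 1, the WSD is generated by $O(b_p(n))$ simplices, which can be computed in $\tilde O(n^{\lfloor p/2\rfloor})$ time. Each simplex has a label $\ell\in(0,\infty]^p$, and $\Lambda(y)$ is the union of the simplices with $y\leqq\ell$. For $p=3$ the time is $O(n\log n)$, and each component is a union of members with disjoint interiors.*

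By Lemmas 1 and 2, it suffices to work at one level at a time and to find boxes in $D_c$ of which every $D_c^q$ is a union. We solve the planar problem first and then reduce all even dimensions to it.

### 3.1. Planar Staircases

**Lemma 3.** *Let $U\subset\mathbb R^2$ consist of $s\ge1$ pairwise incomparable points, and let $W\subset\mathbb R^2$ have $t$ points. For $w\in W$, put*
$$
E(w)=\bigcup_{u\in U,\ u\geqq w}[w,u].
$$
*There are $O((s+t)\alpha(s))$ rectangles, each lying below a point of $U$, such that every $E(w)$ is a union of some of them with disjoint interiors. If the points of $W$ are pairwise incomparable, $O(s+t)$ rectangles suffice.*

*Proof.* List $U$ as $u^1,\dots,u^s$ by increasing first coordinate. For a range $(a,b)$, define
$$
S(a,b)=\bigcup_{\tau=a}^b\,[(u^a_1,u^b_2),u^\tau].
$$
The set $S(a,a+1)$ consists of two segments. For $a<\tau<b$,
$$
S(a,b)=S(a,\tau)\cup S(\tau,b)\cup[(u^a_1,u^b_2),u^\tau].\tag{1}
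$$
Indeed, a point $x\in S(a,b)$ lies in the first set if $x_2>u_2^\tau$, in the second if $x_1>u_1^\tau$, and in the third otherwise.

The indices $\tau$ with $u^\tau\geqq w$ are consecutive. If there are any, and they run from $a$ to $b$, then
$$
E(w)=[w,u^a]\cup[(u_1^a,w_2),u^b]\cup S(a,b),\tag{2}
$$
where the last set is omitted if $a=b$. The sets on the right of (1) have disjoint interiors, as do those on the right of (2).

Take a closed set containing the ranges that occur in (2). It requires at most two rectangles per range and two per point of $W$. Fact 2 gives the first bound.

If the points of $W$ are incomparable, sorting them makes both ends of their ranges nondecreasing. We then use the familiar sliding-window construction. Start with all ranges $(a,a+1)$. Let $(a_0,\tau)$ be the first untreated range, and group all untreated ranges whose left end is at most $\tau$. Let $b_0$ be the largest right end in the group. Add the group itself, the ranges $(a,\tau)$ with $a_0\le a<\tau$, and the ranges $(\tau,b)$ with $\tau<b\le b_0$. Repeat until all ranges are treated.

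The resulting set is closed. The next group has $a_0'>\tau$ and $\tau'\ge b_0$, so each index is used at most once as such an $a$ and once as such a $b$. The size is therefore $O(s+t)$. □

### 3.2. Reduction to Planar Staircases

For $d=2k$, a single set $D_c^q$ can have order $n^k$ maximal points, while we can afford only about $n^{k-1}$ boxes specific to each $q$. The next lemma spends that allowance on sections. It shares the remaining boxes, mainly through planar staircases.

**Lemma 4.** *Let $d=2k\ge4$, fix a level $c$, and put $m=|P_c|$. There is a family of $O((|U_c|+mn^{k-1})\alpha(n))$ boxes in $D_c$ such that every $D_c^q$, $q\in P_c$, is the union of the boxes it contains.*

*Proof.* We omit the subscript $c$. Put $r=\lceil m^{1/(3d)}\rceil$, so that $m\le r^{3d}=O(m)$.

In each coordinate, the $m$ values of $P$ divide the interval from their minimum to $n+1$ into $m$ *blocks of order* $0$. Each contains its bottom endpoint but not its top endpoint, except that the last contains both. Blocks of order $h+1$ are formed by merging $r$ consecutive blocks of order $h$, called their children; the last may have fewer. There are $\lceil m/r^h\rceil$ blocks of order $h$. We stop at order $3d$, where one block remains.

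*Construction.* We use four types of boxes, omitting any that are empty. The counts follow from Fact 1, because a section of dimension $2k-1$ has $O(n^{k-1})$ maximal points and one of dimension $2k-3$ has $O(n^{k-2})$.

**Type A.** Choose $q\in P$, and fix one coordinate $j$ at the top of a block containing $q_j$. Take $[q,v]$ for every maximal point $v$ of this section of $D$. There are $O(mn^{k-1})$ such boxes.

**Type B.** Fix one coordinate at the top of a block of order $d$, and let $v$ be a maximal point of this section. Take all boxes $[\ell,v]$ in which each $\ell_j$ is the bottom of a block containing $v_j$, or of a child of such a block. Each $\ell_j$ has $O(r)$ possibilities. The number of boxes is
$$
O(\lceil m/r^d\rceil\, n^{k-1}r^d)=O(mn^{k-1}).
$$

**Type C.** Choose $q\in P$ and three coordinates. Fix each chosen coordinate $j$ at the top of an order-$0$ block inside the order-$d$ block containing $q_j$. Take $[q,v]$ for every maximal point $v$ of this section. There are $O(mr^{3d}n^{k-2})=O(mn^{k-1})$ such boxes.

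**Type D.** Choose a pair $J$ of coordinates and orders $h_1,\dots,h_d$. There are $O(1)$ choices. In defining this type, "block" in coordinate $j$ means block of order $h_j$. Write points as $x=(x_J,x')$. For each $\beta$ of the form $u'$ with $u\in U$, define the following.

- $U(\beta)=\{u_J:u\in U,\ u'=\beta\}$. Its points are pairwise incomparable.
- $\ell(\beta)$ lists the bottoms of the blocks containing the coordinates of $\beta$.
- $\gamma$ is the componentwise maximum of $z_J$ over those $z\in Z$ with $z_l=\beta_l$ for some $l\notin J$. If there are none, $\gamma=0$.
- For $j\in J$, $\bar\gamma_j$ is the bottom of the block containing $\gamma_j$. If $\gamma_j$ lies below all blocks, $\bar\gamma_j=1$.

For $q\in P$ and $j\in J$, let $\bar q_j$ be the least block bottom that is at least $q_j$; ignore $q$ if there is none. Say that $q$ *cuts* $\beta$ if, for some $j\in J$, the section $x_j=\bar q_j$ has a maximal point $v$ with $v'=\beta$. Each $q$ cuts $O(n^{k-1})$ points $\beta$. Put
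$$
W(\beta)=\{\bar\gamma\}\cup\{\bar q\vee\bar\gamma:q\text{ cuts }\beta\}.
$$
Apply Lemma 3 to $U(\beta)$ and $W(\beta)$, and take $R\times[\ell(\beta),\beta]$ for each resulting rectangle $R$. These boxes lie in $D$. We have $|U(\beta)|\le n+1$ and
$$
\sum_\beta|U(\beta)|=|U|,\qquad\sum_\beta|W(\beta)|\le|U|+O(mn^{k-1}),
$$
so their number is within the claimed bound.

*Coverage.* Fix $q\in P$ and $x\in D^q$. We must find a box that contains $x$ and has lower corner at least $q$.

In coordinate $j$, let $K_j^+$ be the block of least order that contains both $q_j$ and $x_j$. Let $K_j$ be its child containing $x_j$, or $K_j^+$ itself if the order is $0$. Let $\ell_j$ be the bottom of $K_j$. Either $K_j$ begins at $q_j$, or it lies entirely above $q_j$. Hence
$$
q\leqq\ell\leqq x.\tag{3}
$$

If raising a single coordinate $x_j$ to the top of $K_j^+$ keeps the point in $D$, a box of Type A contains $x$. We may therefore assume that
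$$
u\in D,\ u\geqq x\quad\Longrightarrow\quad u_j\in K_j^+\text{ for all }j.\tag{4}
$$

Starting from $x$, go through the coordinates in turn, and raise coordinate $j$ to the top of $K_j$ whenever the current point stays in $D$. Let $\hat x$ be the result, and let $S$ be the set of coordinates for which this succeeded. Since $D$ is closed downward,
$$
u\in D,\ u\geqq\hat x\quad\Longrightarrow\quad u_j\in K_j\text{ for all }j\notin S.\tag{5}
$$

Case (1): Some $K_j$ with $j\in S$ has order at least $d$. Then $\hat x_j$ is the top of a block of order $d$. Choose a maximal point $v\geqq\hat x$ of the section that fixes this coordinate. By (4), $[\ell,v]$ is of Type B, and by (3) it is the required box.

Case (2): Case (1) fails and $|S|\ge3$. For $j\in S$, the block $K_j^+$ has order at most $d$, so it lies in the order-$d$ block containing $q_j$. Fix three coordinates of $S$ at their values in $\hat x$, and choose a maximal point $v\geqq\hat x$ of that section. The box $[q,v]$ is of Type C and contains $x$.

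Case (3): $|S|\le2$. Choose a pair $J\supseteq S$, and let $h_j$ be the order of $K_j$. Let $\beta\geqq x'$ be maximal in the section that fixes the coordinates in $J$ at $\hat x_J$. Choose a maximal point $u\geqq(\hat x_J,\beta)$ of $D$. Then $u\in U$, and $u'=\beta$ by maximality of $\beta$. By (5), $\ell(\beta)=\ell'$.

The points of $Z$ that share a coordinate with $\beta$ are the defining points of $\beta$ in this section. Hence $\gamma<\hat x_J$. For $j\in J$, it follows that $\gamma_j$ lies below the top of $K_j$, so $\bar\gamma_j\le\ell_j$. Also $\bar q_j\le\ell_j$ by (3). Thus $w=\bar q\vee\bar\gamma$ satisfies
$$
q_J\leqq w\leqq x_J\leqq u_J.
$$

We claim that $w\in W(\beta)$. This is clear if $w=\bar\gamma$. Otherwise $\bar q_j>\bar\gamma_j$ for some $j\in J$. Since $\bar q_j$ is a block bottom, $\bar q_j>\gamma_j$. Lower the $j$th coordinate of $\hat x_J$ to $\bar q_j$. The resulting pair still strictly exceeds $\gamma$, so $\beta$ keeps all its defining points and is maximal in the new section. Any maximal point $v$ of the section $x_j=\bar q_j$ above the lowered point therefore has $v'=\beta$. So $q$ cuts $\beta$, which proves the claim.

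Lemma 3 now gives a rectangle $R$ with $x_J\in R\subseteq E(w)$. The box $R\times[\ell',\beta]$ is of Type D, contains $x$, and has lower corner at least $q$. □

### 3.3. Proof of Coverage

*Proof of Theorem 1.* For each objective $i$, we construct the boxes at all levels as follows.

If $p$ is even, take $[q,u]$ for each $q\in P_c$ and each maximal point $u\geqq q$ of $D_c$. Fact 1 gives $O(n^{p/2-1})$ boxes per image. The total is $O(n^{p/2})$ boxes in $\tilde O(n^{p/2})$ time.

If $p=3$, the points of $P_c$ are pairwise incomparable, because the corresponding images are ND and agree in objective $i$. Apply the second part of Lemma 3 with $U=U_c$ and $W=P_c$, so that $E(q)=D_c^q$. By Lemma 2(b), this gives $O(n)$ rectangles in total. To compute them, process the levels in increasing order and keep the maximal points of $D_c$ in a balanced search tree. Each range is found by binary search. The points of $U_c$ disappear when $P_c$ is inserted, and each insertion creates at most two maximal points. The total time is $O(n\log n)$.

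If $p=2k+1\ge5$, apply Lemma 4. Since $\sum_c|P_c|=n$ and $\sum_c|U_c|=O(n^k)$, there are $O(n^k\alpha(n))$ boxes. At a level with $m$ images, Types A, B and D use $O(m)$ sections, each enumerated in $\tilde O(n^{k-1})$ time. The sets $U(\beta)$ and $W(\beta)$ are then formed by sorting. Type C uses $O(m^2)$ sections, each enumerated in $\tilde O(n^{k-2})$ time. For $k\ge3$ this is Fact 1. For $k=2$ the section is an interval, whose upper end is found by an orthogonal range-minimum query in a range tree built once on all images. The total time is $\tilde O(n^k)$.

In all cases, map each box by $\varphi^c$ and convert it to simplices by Lemma 1. Label these simplices with the lower corner $\ell$ of the mapped box. That box lies in $\mathcal D$, so its simplices lie in $\Lambda(y)$ whenever $y\leqq\ell$. By Lemmas 1 and 2(a), the simplices with $y\leqq\ell$ also cover $\Lambda(y)$.

For $p=3$, the monotone map $\varphi^c$ and the map $\lambda$ preserve the disjointness of interiors given by Lemma 3. For $i\ne j$, the sets $\lambda(F_i(y))$ and $\lambda(F_j(y))$ meet only where $\lambda_iy_i=\lambda_jy_j$. This proves the last assertion. □

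## 4. Computing Volume

For $p\ge4$ the simplices of Theorem 1 may overlap, so we use a signed sum to obtain volumes.

**Theorem 2.** *Under Assumption 1, the volumes of all $n$ components, as fractions of the volume of $\Lambda$, can be computed exactly with $\tilde O(n^{\lfloor p/2\rfloor})$ operations. For $p=3$, $O(n\log n)$ operations suffice.*

*Proof.* The sets $\lambda(F_i(y))$, $i\in[p]$, overlap in null sets, so we may fix $i$. By Lemma 1, the volume of the image of a box under $\lambda\circ\varphi^c$ takes $O(1)$ operations to compute. For $p=3$, add these areas along (1) and (2), evaluating each range once.

Let $p\ge4$. For $Z\subseteq[n]^e$ as in Section 2.2 and an integer vector $a$, put $\chi_Z(a)=1$ if no $z\in Z$ satisfies $z\leqq a$, and $\chi_Z(a)=0$ otherwise. Let $\Delta$ be the product of the backward difference operators in all coordinates.

We claim that $\Delta\chi_Z(v)\ne0$ exactly when $v$ is the componentwise maximum of a nonempty set $T$ of defining points of one maximal point of $D(Z)$, and that the value is then $(-1)^{|T|}$.

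If some $z<v$, then $\chi_Z$ vanishes on the cube $v-\{0,1\}^e$. Otherwise let $T=\{z\in Z:z\leqq v\}$. The sets $I_z=\{j:z_j=v_j\}$, $z\in T$, are nonempty and disjoint. On the cube,
$$
\chi_Z(a)=\prod_{z\in T}\bigl(1-\mathbf 1[a_j=v_j\text{ for all }j\in I_z]\bigr).
$$
So $\Delta\chi_Z(v)=(-1)^{|T|}$ if the sets $I_z$ cover all coordinates, and it is zero otherwise. In the covering case, keep one coordinate from each $I_z$ and increase all other coordinates of $v$ by $1/2$. The resulting point lies in $D(Z)$, and every maximal point above it has all of $T$ among its defining points. Conversely, a componentwise maximum of defining points of a maximal point $u$ is at most $u$, so it falls under the covering case with exactly those points as $T$. This proves the claim.

Fix a level $c$ and $q\in P_c$. Up to cell boundaries, $D_c^q$ is the union of the unit cells whose lower corners $a\in[n]^d$ satisfy $\psi_q(a):=\chi_{Z_c}(a)\mathbf 1[a\geqq q]=1$. Let $g(v)$ be the volume of the image of $[v,(n+1,\dots,n+1)]$. Since $\psi_q(a)=\sum_{v\leqq a}\Delta\psi_q(v)$, the image of $D_c^q$ has volume
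$$
\sum_{v\in[n]^d,\ v\geqq q}\Delta\psi_q(v)\,g(v).
$$

For $v>q$ we have $\Delta\psi_q(v)=\Delta\chi_{Z_c}(v)$. By the claim, the nonzero terms come from a list of $O(|U_c|)$ points that does not depend on $q$. After duplicates are removed, a range tree returns their sum for every $q$ in $\tilde O(|U_c|+|P_c|)$ total time.

For the other terms, let $S=\{j:v_j=q_j\}\ne\emptyset$. The coefficient is the mixed difference, in the remaining coordinates, of the function $\chi$ of the section $x_S=q_S$. If no coordinate remains, it is $\chi_{Z_c}(q)$. By the claim and Fact 1, all these terms take $\tilde O(n^{\lfloor(p-2)/2\rfloor})$ time per image. Summing over images and using Lemma 2(b) completes the proof. □

## 5. Lower Bounds

The factor $\alpha(n)$ is forced by a problem about intervals of integers. A *marked interval* is a pair $(R,\tau)$ with $\tau\in R$. A family of marked intervals *serves* a list $\mathcal Q$ of intervals if, for every $Q\in\mathcal Q$ and every nonempty interval $I\subseteq Q$, some member satisfies
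$$
\tau\in I\subseteq R\subseteq Q.
$$
The following lemma is proved in the Appendix.

**Lemma 5.** *If $\alpha(\nu)\ge7$, there is a list of at most $\nu$ intervals in $[4\nu]$ such that every family serving it has at least $(\alpha(\nu)-4)\nu/2$ members.*

**Theorem 3.** *For every fixed $p\ge3$ and all sufficiently large $n$, there is an instance with at most $n$ ND images for which every family of convex sets generating the WSD has $\Omega(b_p(n))$ members.*

*Proof.* For $p=3$, any $n$ mutually nondominated images will do, because $\lambda(y)$ lies in no component other than $\Lambda(y)$.

Let $p\ge4$ and $k=\lfloor(p-1)/2\rfloor$. Group objectives $2\pi$ and $2\pi+1$ as *pair* $\pi$, for $\pi\in[k]$. For an integer $N$ and $t\in[N]$, put
$$
\xi_t=1-2^{t-N-1},\qquad\eta_t=1-2^{-t}.
$$
These numbers lie in $[1/2,1)$. The sequence $\xi$ decreases, the sequence $\eta$ increases, and
$$
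(1+\xi_{t+1})/2=\xi_t,\qquad(1+\eta_t)/2=\eta_{t+1}.\tag{6}
$$
For $\pi\in[k]$ and $t\in[N-1]$, introduce a *blocking image* $z^{\pi,t}$. It equals $(1/\xi_t,1/\eta_{t+1})$ on pair $\pi$ and $1/2$ elsewhere.

A *test vector* is a vector in $(0,1]^p$ whose entries on each pair $\pi$ are $(\xi_a,\eta_b)$ for some interval $I_\pi=\{a,\dots,b\}\subseteq[N]$. We identify positive vectors with their normalizations in $\Lambda$, which preserves segments and optimality. Test vectors have two properties.

(i) *Every blocking image has value at least $1$ at every test vector.* A smaller value of $z^{\pi,t}$ would require $a>t$ and $b\le t$.

(ii) *If two test vectors have disjoint intervals on some pair, then some blocking image has value less than $1$ at their midpoint.* Choose $t$ so that one interval ends at or before $t$ and the other begins after $t$. By (6), the midpoint is strictly below $(\xi_t,\eta_{t+1})$ on that pair. Every other coordinate contributes at most $1/2$.

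Case (1): $p$ is even. For $s\in[N]$, add the image $y^s=(s,\frac14,\dots,\frac14,N+1-s)$. All images are mutually nondominated. Consider the test vectors with first entry $1/s$, last entry $1/(N+1-s)$, and singleton intervals. There are $N^{k+1}$ of them.

At such a vector, $y^s$ has value $1$ and every other $y^{s'}$ has a larger value. By (i), the vector lies in $\Lambda(y^s)$ and in no other $\Lambda(y^{s'})$. By (ii), a convex subset of $\Lambda(y^s)$ contains at most one of these vectors. Hence $N^{p/2}$ members are needed, and we may take $N=\lfloor n/(k+1)\rfloor$.

Case (2): $p=2k+1\ge5$. Put $\nu=\lfloor n/(4k+1)\rfloor$ and $N=4\nu$, and take $\mathcal Q$ from Lemma 5. For each entry $Q=\{a,\dots,b\}$ of the list, add
$$
y^Q=\bigl(1,\ 1/\xi_a,\ 1/\eta_b,\ \theta_Q,\ \tfrac12-\theta_Q,\ \tfrac14,\dots,\tfrac14\bigr),
$$
with distinct rationals $\theta_Q\in(0,1/2)$. Objectives $4$ and $5$ make these images mutually nondominated. Objectives $1$ and $4$ make them incomparable with the blocking images.

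Use the test vectors with first entry $1$, with $I_1$ contained in some interval of $\mathcal Q$, and with singleton $I_2,\dots,I_k$. At such a vector, $y^Q$ has value at least $1$, with equality exactly when $I_1\subseteq Q$. By (i), the optimal value is $1$. So the vector lies in $\Lambda(y^Q)$ exactly when $I_1\subseteq Q$.

Consider a member $C$ of a generating family that lies in some $\Lambda(y^Q)$ and contains at least one of these vectors. By (ii), all of them that lie in $C$ have the same $I_2,\dots,I_k$, and their intervals $I_1$ intersect pairwise. These intervals therefore have a common point $\tau$, and their union is an interval $R$. Assign the marked interval $(R,\tau)$ to $C$.

For each fixed choice of $I_2,\dots,I_k$, the assigned marked intervals serve $\mathcal Q$. Indeed, if $I\subseteq Q$, the test vector with $I_1=I$ lies in some member $C\subseteq\Lambda(y^Q)$, and for this member $\tau\in I\subseteq R\subseteq Q$. Different choices use different members. By Lemma 5, the family has at least
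$$
N^{k-1}(\alpha(\nu)-4)\nu/2=\Omega(n^k\alpha(n))
$$
members. □

The images constructed are rational. A common scaling makes them integral without changing the WSD, so they arise from MODOs with integer data.

**Example 2.** For $p=2k+1\ge3$, take the blocking images and $N$ images $(1,\theta,\frac12-\theta,\frac14,\dots,\frac14)$ with distinct $\theta\in(0,1/2)$. Consider a point with first coordinate $1$ and with $(1/\xi_{t_\pi},1/\eta_{t_\pi})$ on each pair $\pi$, where $1<t_\pi<N$. It is a maximal LNP, and all $N$ added images contribute to it. The complete contributing sets thus have at least $N(N-2)^k=\Omega(n^{(p+1)/2})$ entries. Listing them takes asymptotically longer than the algorithms of Theorems 1 and 2. □

## 6. Conclusions

Theorems 1 and 3 determine, up to a factor depending only on $p$, the worst-case number of simplices or convex sets needed to generate the Tchebychev WSD. For $p=3$ and for even $p$, this number has the same order as the largest possible number of maximal LNPs. For odd $p\ge5$, overlapping components add a factor $\alpha(n)$. Three objectives escape this factor because ND images with a common objective value form a staircase in the other two objectives.

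The algorithms take a list of ND images as input. Applied to the partial list held by a box-based method, they produce the outer approximation of Perini et al. (2022). We have not addressed how to maintain the family under insertions, or whether the bound for odd $p\ge5$ can be attained with disjoint interiors inside each component.

## 7. Appendix

### 7.1. Proof of Lemma 5

An *instance* is a finite row of positions with a list of intervals, called *queries*; repetitions are allowed. Each position is a *start* or a *spacer*, and every start is immediately followed by a spacer. Queries begin at starts and end at spacers. A marked interval $(R,\tau)$ is *improper* if $\tau$ is the first position of $R$ and is a start. Otherwise it is *proper*.

Define $F(t,0)=F(0,m)=4$ and, for $t,m\ge1$,
$$
F(t,m)=F(t,m-1)\cdot F\bigl(t-1,F(t,m-1)\bigr).
$$
We construct instances $\mathcal I(t,m)$ with the following properties:

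1. There are $F(t,m)$ starts, and exactly $m$ queries begin at each.
2. There are at most $3F(t,m)$ spacers.
3. Every serving family has at least $tmF(t,m)$ proper members.

*Construction.* If $t=0$ or $m=0$, take four starts, each followed by one spacer. Use $m$ copies of each of these four two-position intervals as queries.

Otherwise put $f=F(t,m-1)$, $f'=F(t-1,f)$ and $F=ff'$. In $\mathcal I(t-1,f)$, replace each start by a *segment*, consisting of a copy of $\mathcal I(t,m-1)$ followed by one new spacer. The $f$ queries that began at the replaced start now begin at the $f$ starts of its segment, one at each. Call these queries *long*. Property 1 is immediate.

*Property 2.* Let $\sigma(t,m)$ be the ratio of spacers to starts. Since $f\ge4^m$, induction on $t$ gives
$$
\sigma(t,m)=\sigma(t,m-1)+\frac{1+\sigma(t-1,f)}{f}\le\sigma(t,m-1)+4^{1-m}.
$$
As $\sigma(t,0)=1$, we obtain $\sigma(t,m)\le7/3$.

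*Property 3.* We find three disjoint classes of proper members in any serving family.

First, the members whose intervals lie inside a given copy of $\mathcal I(t,m-1)$ serve that copy. Over all $f'$ copies, this gives at least $t(m-1)F$ proper members.

Second, contract each segment back to a start. The contracted family serves $\mathcal I(t-1,f)$. To see this, take a subinterval of a contracted query and lift each of its endpoints to the last position of its preimage. The lifted interval lies in the corresponding long query, and a member serving it contracts to a member serving the original subinterval. Hence at least $(t-1)ff'=(t-1)F$ members have proper contractions. These members are themselves proper. They are not in the first class, whose contractions are improper.

Third, let $s$ be a start, and let $I$ run from $s+1$ to the new spacer that ends its segment. Then $I$ lies in the long query beginning at $s$. A member $(R,\tau)$ serving $I$ within that query has first position $s$ or $s+1$, and $\tau\ge s+1$. Since $s+1$ is a spacer, this member is proper, and different starts give different members. It contains the new spacer, so it is not in the first class. Its first position and its mark lie in one segment, so it is not in the second. This gives $F$ further members.

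The total is $t(m-1)F+(t-1)F+F=tmF$, as required.

*Growth.* We show that $F(t,m)\le A(t+3,3m+3)$. The base cases are clear. For $t,m\ge1$, put $B(x)=A(t+2,x)$. Then $B(x)\ge A(3,x)=2^{x+3}-3\ge\max\{x^2,3x+3\}$. By induction, $f\le A(t+3,3m)$ and $f'\le B(3f+3)\le B(B(f))$. Therefore
$$
F(t,m)=ff'\le B(B(f))^2\le B(B(B(f)))\le A(t+3,3m+3).
$$

Finally, let $t=\alpha(\nu)-4\ge3$. Then $F(t,1)\le A(t+3,6)\le A(t+3,t+3)<\nu$. Place $\lfloor\nu/F(t,1)\rfloor$ copies of $\mathcal I(t,1)$ side by side. There are between $\nu/2$ and $\nu$ starts, one query per start, and at most $4\nu$ positions. Each copy is served by members lying inside it, so Property 3 gives at least $t\nu/2$ members in total. □
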